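# Near-Optimal Matrix Mechanisms at Almost the Cost of Non-Private Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix mechanisms answer linear queries under differential privacy without bias. General-purpose methods for optimizing them use dense linear algebra, and QuerySmasher inherits this cost on every marginal that it touches.

In this paper, we show that choosing nearly optimal noise takes little more time than computing the true answers. Suppose that any subset of the queries can be evaluated on any subset of the data cells, forward and transposed, in time $T(t)$. Here $t$ is their combined size, and $T(t)/t$ is nondecreasing. For a workload of size $s$ and any fixed $\eta>0$, our algorithm, CascadePlanner, constructs and runs a $(1+\eta)$-optimal Gaussian matrix mechanism in time $T(s)\,s^{o(1)}$. The loss can be any weighted $\ell_r$ norm of the query variances, from their sum to their maximum. The algorithm uses exact real arithmetic and has an inverse-polynomial failure probability, which is added to the privacy parameter $\delta$.

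In particular, every explicitly given workload can be optimized in time almost linear in its number of nonzero entries and its dimensions. For queries on a bounded number of attributes, QuerySmasher can be run to within $1+\eta$ in almost-linear time and space on all the query types it was tested on, and it extends to all of these losses.

## 1 Introduction

Statistical agencies publish large collections of counts computed from confidential records. Differential privacy requires these counts to be perturbed, and their usefulness depends on how the noise is correlated across queries. A *matrix mechanism* [2] chooses this correlation for a given workload. Its answers are unbiased, and their variances are known before the data are seen.

The obstacle is computation. For a table with $N$ cells, the best Gaussian matrix mechanism solves a semidefinite program with about $N^2$ variables. The standard algorithms [3, 7] manipulate dense $N\times N$ matrices in every iteration. In contrast, the true answers can often be computed in nearly linear time.

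Scalable systems reduce this cost by restricting the mechanism. HDMM [4] searches over structured strategies. ResidualPlanner (RP), ResidualPlanner+ (RP+) [5] and Weighted Fourier Factorizations (WFF) [6] tune the noise in a prescribed basis. He et al. [1] recently introduced QuerySmasher, which dominates the last three under sum squared error. It splits a workload into low-dimensional subworkloads and solves a semidefinite program for each. Those programs dominate its running time, and one of its experiments needs 227 GB of memory. Its authors regard quadratic space per marginal as inherent in optimality, and they ask for better low-dimensional solvers.

We show that quadratic space and dense linear algebra can both be avoided once a factor $1+\eta$ in the error is allowed. The result is a general reduction from optimizing a workload to evaluating its submatrices. Our contributions follow. They are stated for fixed $\eta$, inverse-polynomial failure probability and exact real arithmetic.

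- If the submatrices of a workload of size $s$ have evaluation time $T$ (Definition 1), then a $(1+\eta)$-optimal matrix mechanism can be built and run in time $T(s)s^{o(1)}$. This holds for every weighted $\ell_r$ norm of the variances (Theorem 3).
- For an arbitrary $m\times N$ matrix $W$, the time is $(m+N+\operatorname{nnz}(W))^{1+o(1)}$. The same time suffices to approximate the factorization norm $\gamma_2(W)$ (Corollary 1).
- For bounded arity and the query types of [1], QuerySmasher runs to within $1+\eta$ in almost-linear time and space. Up to that factor, it then dominates RP, RP+ and WFF under all of these losses (Corollary 2).

Sections 2 and 3 give notation and background, and Section 4 covers related work. Section 5 outlines the method, Section 6 develops it, and Section 7 proves its accuracy. Section 8 treats concrete workloads, and Section 9 concludes. Two longer proofs are in the appendix.

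## 2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For symmetric matrices, $A\in[a,b]M$ means $aM\preceq A\preceq bM$. The expressions $(1\pm\zeta)M$ and $e^{\pm\xi}M$ denote such intervals. The symbols $g,g'$ denote fresh standard Gaussian vectors.

**Data and queries.** The data form a vector $x$ of counts over $N$ cells, which may be the cells of a single marginal. Neighboring datasets differ by one in one cell. A workload is a nonzero matrix $W\in\mathbb R^{m\times N}$ with columns $w_i$. Query $j$ has a *size* $a_j\ge1$, which one can think of as the length of its description. The size of the workload is $s=N+\sum_j a_j$.

**Definition 1.** The workload has *evaluation time* $T$ if the following holds for every set $I$ of queries and set $I'$ of cells with $|I'|+\sum_{j\in I}a_j\le t$. Both $W[I,I']$ and its transpose can be multiplied by a vector in time $T(t)$. We require that $T(t)\ge t$ and that $T(t)/t$ is nondecreasing.

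The forward product answers the queries in $I$ on a weighted dataset supported on $I'$.

**Model of computation.** Arithmetic, elementary functions, and uniform or Gaussian samples are exact and have unit cost. Space bounds exclude the workspace of the evaluation routine.

| Symbol | Meaning |
|---|---|
| $\eta\in(0,1/2]$ | Allowed relative excess error |
| $\xi=\eta/32$ | Internal accuracy |
| $\beta\in(0,1/2]$ | Failure probability of planning |
| $\ell$ | $\ln(s/(\eta\beta))$ |
| $\Phi$ | Any factor of the form $\exp(O(\sqrt{\ell\ln\ell}))$ |
| $\Gamma^2$ | Optimal sum of variances at privacy cost 1 |

*Table 1: Notation. If $1/\eta$ and $1/\beta$ are polynomial in $s$, then $\Phi=s^{o(1)}$.*

## 3 Background

**Matrix mechanisms.** A factorization $W=LR$ defines the mechanism $L(Rx+g)=Wx+Lg$. Its *privacy cost* is the largest squared column norm of $R$. The variance $v_j$ of query $j$ is the squared norm of row $j$ of $L$. In particular, for $\Sigma\succ0$, the mechanism $Wx+N(0,\Sigma)$ is a matrix mechanism with privacy cost $\max_i w_i^\top\Sigma^{-1}w_i$.

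Privacy cost $\mu^2$ implies $\mu$-Gaussian differential privacy, and hence a curve of $(\epsilon,\delta)$ guarantees [22]. The cost of running several mechanisms is at most the sum of their costs. We work at cost 1, since other costs follow by scaling the noise.

Given positive weights $\omega_j$ and $r\in[1,\infty]$, the *loss* is $\|(\omega_jv_j)_j\|_r$. We remove the weights by multiplying row $j$ of $W$ by $\sqrt{\omega_j}$.

We use one standard lower bound (see [10]). Let $P=\operatorname{diag}(p)$ for a probability vector $p$. At privacy cost at most 1, we have $\|LRP^{1/2}\|_*\le\|L\|_F\|RP^{1/2}\|_F\le\|L\|_F$. Therefore
$$\|WP^{1/2}\|_*\le\Gamma. \tag{1}$$
Taking $p$ uniform, and separately taking $R=I$, gives $\|W\|_F/\sqrt N\le\Gamma\le\|W\|_F$.

**Standard tools.**

- *Variance estimation.* Let $z$ be a centered Gaussian vector of dimension at most $s$. Average the squared coordinates of $O(\xi^{-2}\log(s/\beta'))$ independent copies. With probability $1-\beta'$, this gives every coordinate variance within a factor $e^{\pm\xi}$. Multiplying by $e^\xi$ gives *upper estimates*, which lie between the true value and $e^{2\xi}$ times it.
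- *Matrix Bernstein* [21]. Let $X_j$ be independent, centered, symmetric matrices of dimension at most $s$. If $\|X_j\|\le1/\rho$ and $\|\sum_j\mathbb EX_j^2\|\le1/\rho$, then $\Pr[\|\sum_jX_j\|\ge1/2]\le2se^{-3\rho/28}$.
- *Chebyshev iteration.* For $0<a<b$, there is an explicit polynomial $f$ of degree $O(\sqrt{b/a}\log(2/\zeta))$ with $|yf(y)-1|\le\zeta$ on $[a,b]$. Hence $Y\in[a,b]M^{-1}$ implies $f(YM)Y\in(1\pm\zeta)M^{-1}$.

## 4 Related Work

Gaussian matrix mechanisms are nearly optimal among unbiased mechanisms [10], and among all mechanisms on large datasets [9]. Yuan et al. [3] optimize the sum of variances, and Xiao et al. [11] optimize the maximum. Both use dense matrices. RP and WFF are fast, and are exactly optimal for particular workloads such as marginals [5, 6].

Our outer loop is a regularized form of the fixed-point iteration of Denisov et al. [7], whose global convergence was proved by Rush [8]. We bound its number of rounds with the averaging and log-convexity argument that Cohen, Cousins, Lee and Yang [12] introduced for John ellipsoids.

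The closest work to our inner loop concerns nuclear norm estimation. Musco et al. [13] reduced that problem to ridge regression. Dereziński and Sidford [14] then achieved time $\widetilde O(\operatorname{nnz}(W)+N^2)$ at constant accuracy. They use recursive preconditioning [15] and alternate between the two sides of the matrix through the Woodbury identity. We follow that design. Our recursion keeps actual submatrices of the workload and tracks a nuclear norm weighted by query sizes. This lets it use any evaluation routine and avoids the $N^2$ term.

We also use ridge leverage score sampling [16], including its use on both sides of a matrix [18]. Bootstrapping through decreasing ridges is from [17], randomized score estimation from [19], and quadrature for fractional powers from [20].

## 5 Overview of CascadePlanner

For a distribution $p$ on cells and a positive diagonal matrix $\Lambda$, define
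$$B=WP^{1/2},\qquad H=BB^\top+\Lambda^2,\qquad c_i(p)=w_i^\top H^{-1/2}w_i. \tag{2}$$
Noise with covariance $H^{1/2}$ has privacy cost $\max_i c_i(p)$. This covariance is dense, but $p$ and $\Lambda$ describe it with $N+m$ numbers. The method has three steps.

1. **Find $p$.** Repeatedly multiply $p_i$ by $c_i(p)$ and normalize. Logarithmically many rounds suffice, whatever the condition number of $W$.
2. **Reduce to linear systems.** Estimating the costs and drawing the noise both reduce to systems in $H+tI$. We make $\Lambda$ proportional to the query sizes, so queries that are expensive to evaluate are regularized more.
3. **Solve on a cascade of submatrices.** Raising the ridge from $\mu^2$ to $K^2\mu^2$ costs about $K$ Chebyshev iterations. By (1), it also shrinks by a factor of about $K$ the sample of queries and cells needed to represent the system. These effects cancel, so every level costs roughly one evaluation of the workload.

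## 6 The CascadePlanner Algorithm

### 6.1 The Overall Algorithm

Algorithm 1 minimizes the sum of variances, and Section 7 extends it to the other losses. It uses linear operators $F_-\approx H^{-1/4}$ and $F_+\approx H^{1/4}$, which are constructed in Section 6.3. The routine $\textsf{Costs}(p)$ builds these operators for $p$ and estimates the coordinate variances of $W^\top F_-g$.

> **Algorithm 1: CascadePlanner for the sum of variances**
>
> 1. From samples of $Wg$, find $\bar\Gamma\in[\|W\|_F,\,2\|W\|_F]$.
> 2. Repeat the following pass $O(\log 2N)$ times.
>    - Set $\lambda=\xi\bar\Gamma/s$ and $\Lambda=\lambda\operatorname{diag}(a)$. Let $p^1$ be uniform and $n=\lceil\ln(2N)/\xi\rceil$.
>    - For $t=1,\dots,n$, compute $\hat c=\textsf{Costs}(p^t)$ and set $p^{t+1}_i=p^t_i\hat c_i/\sum_{i'}p^t_{i'}\hat c_{i'}$.
>    - Set $\bar p=\frac1n\sum_{t\le n}p^t$, $\hat c=\textsf{Costs}(\bar p)$ and $\sigma^2=e^{3\xi}\max_i\hat c_i$.
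>    - Define $\mathcal M(x)=Wx+\sigma F_+g$, using the $F_+$ built for $\bar p$.
>    - Replace $\bar\Gamma^2$ by an upper estimate of the total variance of $\sigma F_+g$.
> 3. Return the last $\mathcal M$.

No step reads the data. Once built, $F_+$ is a fixed linear map, so the noise of $\mathcal M$ is exactly Gaussian.

### 6.2 Solving on a Cascade of Submatrices

A *piece* is a submatrix of $W$ or $W^\top$ with rescaled rows and columns. Each row and column keeps its size, which is $a_j$ for query $j$ and 1 for a cell. Let $D_{\rm row},D_{\rm col}\succeq I$ be the diagonal matrices of these sizes. For a piece $C$, define
$$\nu(C)=\|D_{\rm row}\,C\,D_{\rm col}\|_*\ \ge\ \|C\|.$$
This quantity controls the size of a sample, and sampling does not increase it on average.

**Lemma 1.** *Let $C$ be a piece and $\mu>0$.*

1. *The ridge leverage scores $\tau_j=[C(C^\top C+\mu^2I)^{-1}C^\top]_{jj}$ satisfy $\sum_j[D_{\rm row}]_{jj}\,\tau_j\le\nu(C)/(2\mu)$.*
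2. *If $S$ is a random diagonal matrix with $\mathbb ES^2\preceq I$, then $\mathbb E\,\nu(SC)\le\nu(C)$.*

*Proof.* The sum in the first claim equals
$$\operatorname{tr}\big(D_{\rm row}C\,(C^\top C+\mu^2I)^{-1}C^\top\big)\le\|D_{\rm row}C\|_*\,\|(C^\top C+\mu^2I)^{-1}C^\top\|.$$
The first factor is at most $\nu(C)$. The second is at most $\max_{y\ge0}y/(y^2+\mu^2)=1/(2\mu)$.

For the second claim, let $A=D_{\rm row}CD_{\rm col}$. Diagonal matrices commute, so $\nu(SC)=\operatorname{tr}\big((A^\top S^2A)^{1/2}\big)$. The trace of the square root is concave and monotone on positive semidefinite matrices. Jensen's inequality completes the proof. ∎

**Theorem 1.** *Let $W$ have evaluation time $T$, and let $C$ be a piece with $\nu(C)\le\kappa$ for a given $\kappa\ge s$. Suppose that $\kappa$, $1/\zeta$ and $1/\beta'$ are at most $e^{O(\ell)}$. With probability $1-\beta'$, one can construct a symmetric linear operator*
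$$Z\in(1\pm\zeta)(C^\top C+I)^{-1}.$$
*Constructing $Z$ and applying it to a vector each take time $(\kappa/s)\,\Phi\,T(s)$ and space $\Phi s$.*

*Proof sketch* (the full proof is in Appendix A.1). We precondition with $C^\top C+K^2I$ and replace its rows by a leverage score sample. The Woodbury identity turns the sampled system into the same problem for a transposed piece. By Lemma 1, the expected value of $\nu$ drops by a factor $K$ at each level, and the sample sizes drop with it. The number of visits grows by $K\ell^{O(1)}$ per level. The overhead is thus $K^2\ell^{O(\ell/\ln K)}$, which equals $\Phi$ for a suitable $K$. ∎

### 6.3 Generating the Noise

**Lemma 2.** *Let $\bar\Gamma\ge\Gamma$, let $\Lambda$ be as in Algorithm 1, and let $p$ be any distribution. For $\beta'\ge e^{-O(\ell)}$, with probability $1-\beta'$ one can construct linear operators satisfying*
$$F_-F_-^\top\in e^{\pm\xi}H^{-1/2},\qquad F_+F_+^\top\in e^{\pm\xi}H^{1/2}.$$
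*Constructing and applying them take time $\xi^{-1}\Phi\,T(s)$ and space $\Phi s$.*

The proof is in Appendix A.2. Together with variance estimation, the lemma shows that $\textsf{Costs}(p)$ returns $\hat c_i\in e^{\pm2\xi}c_i(p)$ for every cell.

## 7 Accuracy of CascadePlanner

We first record three properties of the quantities in (2).

**Lemma 3.** *For every distribution $p$,*
$$\sum_ip_ic_i(p)\le\Gamma,\qquad\operatorname{tr}H^{1/2}\le\Gamma+\operatorname{tr}\Lambda.$$
*Moreover, $\ln c_i(p)$ is convex in $p$ whenever $w_i\ne0$.*

*Proof.* Since $BB^\top\preceq H$, we have $\|H^{-1/2}B\|\le1$. Thus $\sum_ip_ic_i=\operatorname{tr}(B^\top H^{-1/2}B)\le\|B\|_*$. Also, $\operatorname{tr}H^{1/2}=\|[B\ \ \Lambda]\|_*\le\|B\|_*+\operatorname{tr}\Lambda$. Both bounds now follow from (1).

For $M\succ0$ and $w\neq0$, we have $1/(w^\top M^{-1}w)=\min\{y^\top My:y^\top w=1\}$. This is positive and concave in $M$, so $w^\top M^{-1}w$ is log-convex. The matrix $H$ is affine in $p$, and
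$$c_i(p)=\frac2\pi\int_0^\infty w_i^\top(H+u^2I)^{-1}w_i\,du.$$
An integral of log-convex functions is log-convex, by Hölder's inequality. ∎

**Theorem 2.** *If $W$ has evaluation time $T$, Algorithm 1 takes time $\xi^{-4}\Phi\,T(s)$ and space $\Phi s$. With probability $1-\beta$, its output has privacy cost at most 1 and sum of variances at most $e^{13\xi}\Gamma^2$.*

*Proof.* The algorithm makes $\operatorname{poly}(\ell/\xi)$ randomized calls. We give each a small enough failure probability $e^{-O(\ell)}$ and assume that all succeed.

Consider a pass that starts with $\bar\Gamma\ge\Gamma$, as the first one does. Zero columns have cost zero. For every other column, the update rule and Lemma 3 give
$$c_i(p^t)\le e^{2\xi}\hat c_i=e^{2\xi}\,\frac{p_i^{t+1}}{p_i^t}\sum_{i'}p^t_{i'}\hat c_{i'}\le e^{4\xi}\,\Gamma\,\frac{p_i^{t+1}}{p_i^t}.$$
The ratios telescope, so log-convexity yields
$$c_i(\bar p)\le\prod_{t=1}^nc_i(p^t)^{1/n}\le e^{4\xi}\Gamma N^{1/n}\le e^{5\xi}\Gamma.$$

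The noise covariance of $\mathcal M$ is at least $\sigma^2e^{-\xi}H^{1/2}$, and $\sigma^2\ge e^\xi\max_ic_i(\bar p)$. Hence its privacy cost is at most 1. Also $\sigma^2\le e^{10\xi}\Gamma$ and $\operatorname{tr}\Lambda\le\xi\bar\Gamma$. Its total variance is therefore at most
$$\sigma^2e^\xi\operatorname{tr}H^{1/2}\le e^{11\xi}\,\Gamma\,(\Gamma+\xi\bar\Gamma). \tag{3}$$

Because $\mathcal M$ is a feasible mechanism, the new $\bar\Gamma$ is again at least $\Gamma$. Let $y=\bar\Gamma/\Gamma$, which starts at most $2\sqrt N$. By (3), its next value satisfies $y'^2\le e^{13\xi}(1+\xi y)\le2+y/2$. Hence $y'\le\max(2,7y/8)$. After $O(\log2N)$ passes we have $y\le2$, and then (3) is at most $e^{13\xi}\Gamma^2$.

There are $O(\ell^2/\xi)$ estimation steps. Each applies an operator from Lemma 2 to $O(\ell/\xi^2)$ vectors, which gives the time bound. ∎

Next we reduce every $\ell_r$ loss to logarithmically many weighted sums. We allow an arbitrary competitor, because Section 8 also applies the reduction to QuerySmasher.

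**Lemma 4.** *Fix $v^*\in\mathbb R^m_{\ge0}$. Suppose that, for any positive weights $q$, a routine returns a matrix mechanism for $W$ with privacy cost at most 1 and variances satisfying $\langle q,v\rangle\le\alpha\langle q,v^*\rangle$. Suppose that it also returns upper estimates $\hat v$ of those variances. Then, for any $r\in[1,\infty]$, $n=\lceil\ln(2m)/\xi\rceil$ calls yield a matrix mechanism with privacy cost at most 1 and loss at most $e^{3\xi}\alpha\|v^*\|_r$. The reduction does not need to know $v^*$.*

*Proof.* Discard zero queries, so that all variances are positive. Let $\theta=1/r$. Let $z_j^t$ be the product of the estimates $\hat v_j$ from the first $t$ calls, with $z_j^0=1$. Call $t+1$ uses the weights
$$q_j=(z^t_j)^{(1-\theta)/(1+\theta t)}.$$
Changing the unit of variance only multiplies $q$ by a scalar. For the analysis we may therefore assume $e^{2\xi}\alpha\|v^*\|_r=1$.

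Define $\Psi_t=\sum_j(z_j^t)^{1/(1+\theta t)}$. By Hölder's inequality, the estimates from call $t+1$ satisfy
$$\langle q,\hat v\rangle\le e^{2\xi}\alpha\langle q,v^*\rangle\le\|q\|_{1/(1-\theta)}=\Psi_t^{1-\theta}.$$
Put $\gamma=1/(1+\theta(t+1))$. A second use of Hölder's inequality gives
$$\Psi_{t+1}=\sum_j(q_j\hat v_j)^\gamma\Big((z_j^t)^{1/(1+\theta t)}\Big)^{1-\gamma}\le\Psi_t^{(1-\theta)\gamma+1-\gamma}=\Psi_t^{(1+\theta t)\gamma}.$$
Thus $\Psi_t^{1+\theta t}$ never increases, and it starts at $m$. Let $u_j=(z_j^n)^{1/n}$ be the geometric mean of the estimates for query $j$. Since $n/(1+\theta n)\le r$,
$$\|u\|_r\le\|u\|_{n/(1+\theta n)}=\Psi_n^{(1+\theta n)/n}\le m^{1/n}\le e^\xi.$$

Run the $n$ mechanisms independently, each with its noise variance multiplied by $n$. The total privacy cost is at most 1. For each query, average its $n$ answers with weights inversely proportional to their estimated variances. This is again a matrix mechanism. The variance of query $j$ is at most the harmonic mean of its $n$ estimates, which is at most $u_j$. ∎

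**Theorem 3 (Main theorem).** *Let $W$ have size $s$ and evaluation time $T$, and let the loss be any weighted $\ell_r$ norm of the variances, $1\le r\le\infty$. In the model of Section 2, with probability at least $1-\beta$, CascadePlanner produces:*

- *an implicitly represented matrix mechanism with privacy cost at most 1, whose loss is at most $1+\eta$ times that of every matrix mechanism with privacy cost at most 1;*
- *an estimate of each query's variance, within a factor $1+\eta$.*

*Planning and running the mechanism take time $\eta^{-5}\Phi\,T(s)$ and space $\eta^{-1}\Phi s$.*

*Proof.* Apply Lemma 4, with $v^*$ the variance vector of any competitor. The routine is Algorithm 1 on $\operatorname{diag}(q)^{1/2}W$, with failure probability $\beta/(2n)$ and with its answers scaled back. Theorem 2 gives $\alpha=e^{13\xi}$, and $e^{16\xi}\le1+\eta$. All variance estimates are obtained by sampling the noise alone, with total failure probability $\beta/2$. There are $O(\ell/\eta)$ calls, and their outputs are stored. ∎

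Planning does not depend on the data. The whole procedure is therefore $(\epsilon,\delta+\beta)$-differentially private whenever privacy cost 1 gives $(\epsilon,\delta)$-differential privacy.

For counting queries, no matrix mechanism can run substantially faster than the best randomized non-private algorithm. To see this, run it on a large multiple of $x$, divide by the multiplier and round. This recovers $Wx$ with high probability.

## 8 Consequences for Specific Workloads

In this section, $\eta$ is fixed and $\beta$ is inverse-polynomial in the workload size.

### 8.1 Explicit Workloads

**Corollary 1.** *For any $m\times N$ workload given by its nonzero entries, Theorem 3 takes time and space $(m+N+\operatorname{nnz}(W))^{1+o(1)}$. Within the same bounds, one can approximate $\gamma_2(W)$ to a factor $1+\eta$ with probability $1-\beta$.*

*Proof.* Let $a_j$ be one plus the number of nonzeros in row $j$. A submatrix product, forward or transposed, scans the selected rows. It uses an array indexed by cells, of which only the selected entries are written and later cleared. Thus $T(t)=O(t)$. By definition, $\gamma_2(W)^2$ is the optimal loss for $r=\infty$ and unit weights, so the variance estimates approximate it. ∎

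Hereditary discrepancy lies between $\Omega(\gamma_2(W)/\log m)$ and $O(\gamma_2(W)\sqrt{\log m})$ [23]. It can therefore be approximated within $O(\log^{3/2}m)$ in almost-linear time.

### 8.2 Workloads over Marginals

Now let records have many attributes, with domains $\{0,\dots,d_i-1\}$ and $d_i\ge2$. Each query uses at most $k$ attributes, where $k$ is fixed. We allow any mixture of the following types, with arbitrary positive weights.

- **Products of intervals**, possibly circular, each of size 1. These include marginal, prefix, range and circular queries.
- **Bands** $b\le A_i\pm A_j\le b'$ on two attributes, each of size 1. These include the affine and abs queries of [1].
- **Explicit queries** over a marginal, each of size one plus its number of nonzeros. These include random queries.

Let $S$ be the total size of the queries plus the total number of cells in the marginals that they use.

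We need two results of He et al. [1, Sections 6 and 7]. First, a query on attribute set $\mathcal A$ is the sum of one subquery for each $\mathcal A'\subseteq\mathcal A$. That subquery is obtained by averaging over the attributes outside $\mathcal A'$ and centering over those inside. The subqueries on $\mathcal A'$ form a subworkload. If its optimal weighted sum of variances is $\Gamma_{\mathcal A'}^2$, then QuerySmasher with exact solvers has error $(\sum_{\mathcal A'}\Gamma_{\mathcal A'})^2$ at privacy cost 1.

Second, for every choice of weights, this error is at most that of any mechanism of the same privacy cost that is *splittable* and *respects residual spaces*. Such a mechanism consists of independent Gaussian measurements. Each measurement uses queries on one marginal that are centered along every attribute, and the individual privacy costs add up to the total. RP, RP+ and WFF are of this form.

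**Corollary 2.** *For these workloads and any weighted $\ell_r$ loss, with probability $1-\beta$, one can build and run each of the following matrix mechanisms at privacy cost at most 1.*

1. *Given the marginals of the data, in time and space $S^{1+o(1)}$: a mechanism within $1+\eta$ of every splittable mechanism that respects residual spaces. For $r=1$, it is within $1+\eta$ of QuerySmasher with exact solvers.*
2. *Given the full data vector, in time and space $(S+\prod_id_i)^{1+o(1)}$: a mechanism within $1+\eta$ of every matrix mechanism.*

*Proof.* We first show that the queries and their subqueries have evaluation time $t\log^{O(1)}(2t)$. Expanding the centering operators writes a subquery as a signed sum of at most $2^k$ partial averages of the query.

For a product of intervals, a partial average is a multiple of a product of intervals. A band is an interval in the derived attribute $A_i\pm A_j$. Its average over one attribute is piecewise linear in the other, with $O(1)$ pieces. In both cases, the subquery is a combination of $O(1)$ box indicators, each multiplied by 1 or by an attribute value. The boxes lie in a fixed number of dimensions. Range trees [24] on the selected cells evaluate all of them in time $t\log^{O(1)}(2t)$, and reversing the additions computes the transpose.

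For an explicit query, a partial average has no more nonzeros than the query. We sum the selected cells into each of the at most $2^k$ smaller marginals and proceed as in Corollary 1.

For the first claim, fix positive weights $q$. The subworkloads have total size $O(S)$. Run Algorithm 1 on each nonzero one, with failure probability $\beta/\operatorname{poly}(S)$. Obtain an upper estimate $E_{\mathcal A'}\le e^{15\xi}\Gamma_{\mathcal A'}^2$ of its error. As in [1], allocate privacy costs proportional to $\sqrt{E_{\mathcal A'}}$ and add the answers to the subqueries. The noises are independent, so the weighted sum of variances is at most
$$\Big(\sum_{\mathcal A'}\sqrt{E_{\mathcal A'}}\Big)^2\le e^{15\xi}\Big(\sum_{\mathcal A'}\Gamma_{\mathcal A'}\Big)^2.$$
This proves the statement for $r=1$. By the second result of He et al., it also provides the routine of Lemma 4 against every competitor in the stated class. The final factor is $e^{18\xi}\le1+\eta$.

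For the second claim, take the cells to be the full domain, so $N=\prod_id_i$. At most $(1+\log_2N)^k$ marginals are used. To multiply by a submatrix, project the selected cells onto each marginal and evaluate its queries there. This adds a polylogarithmic factor to the evaluation time, and Theorem 3 applies. ∎

## 9 Conclusions and Future Work

We have reduced near-optimal Gaussian noise design to evaluating submatrices of the workload, with subpolynomial overhead. The guarantees are asymptotic. We have not implemented the algorithm or analyzed rounding errors, and its constants are large. Reducing $\Phi$ to a polylogarithm and improving the dependence on $\eta$ would be the first steps toward a practical version. Another direction is to obtain similar running times for mechanisms that accept bias in exchange for lower error on small datasets.

## Appendix A: Proofs from Section 6

### A.1 Proof of Theorem 1

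Choose $\beta_0=e^{-O(\ell)}$ sufficiently small, and then $\rho=O(\ell)$ sufficiently large. Set
$$U=\kappa/\beta_0,\qquad J=\lceil\log_2U\rceil,\qquad K=(4J)^2e^{\sqrt{\ell\ln\ell}},\qquad b_h=2^{13}\rho\kappa\,(4J/K)^h.$$
Decrease $\zeta$ if needed so that $\zeta\le1/(2+2U^2)$. An *attempt* is a call to $\textsf{Build}(C,0)$.

> **Algorithm 2: $\textsf{Build}(C,h)$**
>
> 1. If $C$ has no rows or no columns, return the identity.
> 2. Let $\mu_i=2^iK$ and $M_i=C^\top C+\mu_i^2I$. Set $Y_J=\mu_J^{-2}I$.
> 3. For $i=J-1,\dots,0$:
>    - Estimate the coordinate variances of $CY_{i+1}(C^\top g+\mu_ig')$ within a factor 2, using $O(\rho)$ samples. Multiply them by 512 to get $\hat\tau_j$.
>    - Keep each row $j$ independently with probability $\pi_j=\min(1,\rho\hat\tau_j)$. Divide each kept row by $\mu_i\sqrt{\pi_j}$, and call the result $X$.
>    - If the kept rows have total size above $b_{h+1}$, abort the attempt.
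>    - Set $Z'=\textsf{Build}(X^\top,h+1)$ and $Y_i=\mu_i^{-2}(I-X^\top Z'X)$.
> 4. With $M=C^\top C+I$, return $f(Y_0M)Y_0$, where $f$ is the polynomial of Section 3 for the interval $[1/(4K^2),4]$ and accuracy $\zeta$.

All operators are stored as procedures. We make at most $O(\ell)$ attempts and use the first one that finishes.

Let $h^*$ be the least $h$ with $b_h<1$. Since $4J/K\le K^{-1/2}$, we have $h^*=O(\sqrt{\ell/\ln\ell})$. Sizes are at least 1, so a call at depth $h^*$ has no columns. An attempt therefore makes at most $(J+1)^{h^*}=\Phi$ calls.

**Step 1: bad events.** Identify a call at depth $h$ by its sequence of loop indices. There are at most $J^h$ such sequences. Let $\nu_v$ be the value of $\nu$ on the input of call $v$, or zero if that call is not made. Since $\mu_i\ge K$, Lemma 1(2) gives
$$\mathbb E\,\nu_v\le\kappa K^{-h}. \tag{4}$$
This holds whether or not earlier estimates were accurate. We consider three bad events.

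- *Some input has norm above $U$.* By (4) and Markov's inequality, this has probability at most $(\kappa/U)\sum_{h\ge1}(J/K)^h\le\beta_0$.
- *Some variance estimate is off by more than a factor 2.*
- *In some iteration, $\hat\tau_j\ge\tau_j$ for all rows, but $\mu_i^2(X^\top X+I)\notin[\frac12,\frac32]M_i$.* Here $\tau_j$ is the score from Lemma 1 at $\mu_i$.

To bound the third event, let $u_j=M_i^{-1/2}C^\top e_j$. Then $\|u_j\|^2=\tau_j$ and $\sum_ju_ju_j^\top\preceq I$. The normalized sampling error is
$$\sum_{j:\,0<\pi_j<1}\big(\mathbf 1[j\text{ is kept}]/\pi_j-1\big)\,u_ju_j^\top.$$
Its terms have norm at most $1/\rho$, and the sum of their second moments is at most $I/\rho$. Matrix Bernstein applies. A union bound over the $\Phi$ iterations shows that the last two events together have probability at most $\beta_0$.

**Step 2: correctness.** Suppose no bad event occurs. We show, in order of execution, that $Y_i\in[\frac14,4]M_i^{-1}$ and that every completed call returns an operator in $(1\pm\zeta)(C^\top C+I)^{-1}$.

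The claim holds for $Y_J$ because $\|C\|\le U\le\mu_J$. Assume it holds for $Y_{i+1}$. Since $M_i\preceq M_{i+1}\preceq4M_i$, the spectrum of $M_i^{1/2}Y_{i+1}M_i^{1/2}$ lies in $[\frac1{16},4]$. Squaring gives $Y_{i+1}M_iY_{i+1}\in[\frac1{256},16]M_i^{-1}$. The vector sampled in line 3 has covariance $CY_{i+1}M_iY_{i+1}C^\top$. Hence
$$\tau_j\le\hat\tau_j\le2^{14}\tau_j, \tag{5}$$
and so $\mu_i^2(X^\top X+I)\in[\frac12,\frac32]M_i$.

The recursive call returns $Z'\in(1\pm\zeta)(XX^\top+I)^{-1}$. The Woodbury identity states that
$$(X^\top X+I)^{-1}=I-X^\top(XX^\top+I)^{-1}X.$$
Substituting $Z'$ changes the right side by at most $\zeta$ in operator norm. The left side is at least $I/(1+U^2)\succeq2\zeta I$. Therefore $\mu_i^2Y_i\in[\frac12,\frac32](X^\top X+I)^{-1}$, which gives $Y_i\in[\frac13,3]M_i^{-1}$.

Finally, $M\preceq M_0\preceq K^2M$. Thus $Y_0\in[1/(4K^2),4]M^{-1}$, and Chebyshev iteration returns the required operator.

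**Step 3: an attempt usually finishes.** Consider the sample drawn for a fixed call at depth $h\ge1$. Count its size as zero if it is never drawn or if its estimates violate (5). By Lemma 1(1) and (4), its expected size is at most
$$\rho\,2^{14}\cdot\frac{\kappa K^{-(h-1)}}{2K}=b_h(4J)^{-h}.$$
By Markov's inequality, the probability that any such size exceeds its cap is at most $\sum_{h\ge1}J^h(4J)^{-h}=1/3$. An attempt thus aborts with probability at most $1/3+2\beta_0\le1/2$.

With probability $1-\beta'$, one of the $O(\ell)$ attempts finishes and none has a bad event.

**Step 4: time and space.** The columns of a call at depth $h\ge1$ are the rows kept by its parent, and its rows are the parent's columns. Its total size is therefore at most $\min(s,2b_{h-1})$. This bound also holds at $h=0$. Since $T(t)/t$ is nondecreasing, a product with $C$, $X$ or their transposes at depth $h$ takes time $O(b_{h-1}T(s)/s)$.

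Let $t_h$ bound the time to apply an operator returned at depth $h$. Then $t_{h^*}=O(1)$ and
$$t_h\le O(K\ell)\,\big(b_{h-1}T(s)/s+t_{h+1}\big).$$
Unrolling the recurrence bounds every $t_h$ by
$$\sum_{h'\le h^*}\big(O(K\ell)\big)^{h'+1}\,b_{h'-1}\,\frac{T(s)}s\ \le\ K^2\,\big(O(\ell)\big)^{O(h^*)}\,\frac\kappa s\,T(s)\ =\ \frac\kappa s\,\Phi\,T(s).$$
Each of the $\Phi$ calls performs $O(J\rho)$ products and operator applications, so construction obeys the same bound. The caps enforce these time bounds even when a bad event occurs. Each call stores $O(s)$ indices, scale factors and working values, so the space is $\Phi s$. ∎

### A.2 Proof of Lemma 2

Rescale so that $\lambda=1$, and let $\kappa=s/\xi=\bar\Gamma$. By (1), $\|B\|_*\le\kappa$. Hence $I\preceq H\preceq\chi I$, where $\chi=2\kappa^2$.

**Step 1: shifted inverses.** For $t\ge0$, let $\Lambda_t=(\Lambda^2+tI)^{1/2}$ and $C=B^\top\Lambda_t^{-1}$. Then
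$$H+tI=\Lambda_t(C^\top C+I)\Lambda_t.$$
The rows of $C$ are cells and its columns are queries. Since $\Lambda_t\succeq\operatorname{diag}(a)$,
$$\nu(C)=\|B^\top\Lambda_t^{-1}\operatorname{diag}(a)\|_*\le\|B\|_*\le\kappa.$$
Theorem 1 thus provides an operator $Z_t\in(1\pm\zeta)(H+tI)^{-1}$ at cost $\xi^{-1}\Phi\,T(s)$. We take $\zeta=\xi/(63\chi)$.

**Step 2: quadrature.** Let $\varphi(u)=e^{3u/4}/(1+e^u)$. Its Fourier transform is
$$\hat\varphi(\omega)=\frac{\pi}{\sin(\pi(3/4-\mathrm i\omega))}.$$
Thus $\hat\varphi(0)=\pi\sqrt2$ and $|\hat\varphi(\omega)|\le\pi/\sinh(\pi|\omega|)$. For a step $\Delta\le1$, Poisson summation gives, uniformly in $y>0$,
$$\Delta\sum_{j\in\mathbb Z}\frac{e^{3j\Delta/4}}{y+e^{j\Delta}}=y^{-1/4}\,\Delta\sum_{j\in\mathbb Z}\varphi(j\Delta-\ln y)=\big(\pi\sqrt2+O(e^{-1/\Delta})\big)\,y^{-1/4}.$$
Also, $\varphi(u)\le e^{-|u|/4}$. Take $1/\Delta=O(\log(1/\zeta))$ and keep only the terms with $|j\Delta|\le O(\log(\chi/\zeta))$. With suitable constants, this leaves $O(\ell^2)$ terms and relative error at most $\zeta$ on $[1,\chi]$.

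Summing over those terms, define
$$F_-=\frac{\Delta}{\pi\sqrt2}\sum_je^{3j\Delta/4}\,Z_{e^{j\Delta}},\qquad F_+=HF_-^3.$$
We divide the failure probability $\beta'$ equally among the solvers. The coefficients are positive, so $F_-\in(1\pm3\zeta)H^{-1/4}$.

**Step 3: covariances.** Since $\|H^{-1/4}\|\le1$, we have $\|F_--H^{-1/4}\|\le3\zeta$ and $\|F_-^3-H^{-3/4}\|\le21\zeta$. Hence
$$F_\pm=H^{\pm1/4}(I+E_\pm),\qquad\|E_\pm\|\le21\chi\zeta=\xi/3.$$
The eigenvalues of $(I+E_\pm)(I+E_\pm)^\top$ lie between $(1-\xi/3)^2\ge e^{-\xi}$ and $(1+\xi/3)^2\le e^\xi$. This gives both covariance bounds. Each operator uses $O(\ell^2)$ applications of the solvers and $O(1)$ further products with $W$ and $W^\top$, which gives the time and space bounds. ∎
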